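Claude

*Autonomous unpublished manuscript*

*Note*

# A short proof of the adaptivity gap bound for the stochastic blackjack knapsack problem

**Keywords:** Knapsack problem; Adaptivity gap; Greedy algorithm

**Abstract.** In the blackjack knapsack problem, items with fixed non-negative values and independent non-negative random sizes are inserted one at a time, and an overflow forfeits all the value collected. Levin and Vainer proved that a fixed set of items, computable in polynomial time, is within a factor of 11.66 of every adaptive policy. The smallest factor we know of in the literature is 8.47, due to Barak and Talgam-Cohen. We give a short, self-contained proof with the factor $18/e<6.63$. It uses no linear program. A single induction bounds all adaptive policies in terms of one set of items, and a quadratic inequality compares this set with a greedy solution. Given each item's mean truncated size and its probability of fitting alone, the solution is computed in $O(n\log n)$ arithmetic operations.

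## 1. Introduction

The knapsack problem asks for a most valuable subset of $n$ given items that fits in a knapsack of unit capacity. When the sizes are random, the model must also specify the cost of an overflow. This note concerns the following model.

**Definition 1.** In the Blackjack Knapsack Problem (BKP), item $i$ has a deterministic value $v_i\ge 0$ and a random size $S_i\ge 0$. The sizes are independent, and their distributions are known but arbitrary. A policy inserts distinct items one at a time, learns each size upon insertion, and may stop whenever it wishes. It earns the total value of the inserted items if their total size is at most 1, and nothing otherwise.

An *adaptive* policy may base its decisions on the sizes it has seen. A *non-adaptive* policy is a set of items chosen in advance. Let $ADAPT$ be the supremum of the expected earnings of adaptive policies. The *adaptivity gap* is the supremum, over all instances, of $ADAPT$ divided by the expected earnings of the best non-adaptive policy.

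**Notation.** We write $val(\mathcal P)$ for the earnings of a policy $\mathcal P$, and $\mathbf 1_C$ for the indicator of an event $C$. Let $p_i=P(S_i\le 1)$ and $\mu_i=E(\min\{S_i,1\})$. For a set $A$ of items, $v(A)=\sum_{i\in A}v_i$. Items with $v_i=0$ or $p_i=0$ are of no use to any policy, so we delete them and assume that some item remains.

**Related work.** Dean, Goemans and Vondrák [2] introduced the adaptivity gap. Using a martingale, they bounded the value of every adaptive policy by the linear program

$$\max\Big\{\sum_i v_ip_ix_i:\ \sum_i\mu_ix_i\le 2,\ 0\le x_i\le 1\Big\}.$$

This bound holds even when an overflow costs only the last item. Their results for what they call the fixed-set model give a gap of at most 9.5 for BKP.

Levin and Vainer [5] used the linear program to prove their main theorem: a non-adaptive policy computable in polynomial time is within a factor $2/(\sqrt2-1)^2\approx 11.66$ of $ADAPT$. They also bounded the gap by 8 for Bernoulli sizes, and showed that it equals $3/2$ for two items. Fu, Li and Xu [3] gave an adaptive $(8+\varepsilon)$-approximation.

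The closest work, and the simplest earlier proof we know, is that of Barak and Talgam-Cohen [1]. They sort the items by $v_ip_i/\mu_i$ and relate the prefixes of this order to the linear program. They then show that a certain prefix, the next item, or their union is within a factor of about 8.47 of $ADAPT$. They also prove that the gap is at least 2, and give a $(6.44+\varepsilon)$-approximation that uses limited adaptivity.

**Our result.** We prove the main theorem of [5] in the following stronger form, which also implies the bound of [5] for Bernoulli sizes.

**Theorem 2.** *Every instance of BKP has a non-adaptive policy with expected value at least $\frac{e}{18}\,ADAPT$. Hence the adaptivity gap is at most $18/e<6.63$. Given the numbers $v_i,p_i,\mu_i$, such a policy can be computed with $O(n\log n)$ arithmetic operations and comparisons.*

The new step is Lemma 3 in Section 2, which replaces the linear program. It uses the penalty for overflowing, which the linear program ignores, to bound $ADAPT$ in terms of a single set. Section 3 compares this set with a greedy prefix. No fractional solutions are needed, and no optimization over the guarantees of competing candidates.

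The other ingredients are known. Taking the better of a greedy prefix and a single item, and applying Markov's inequality to truncated sizes, come from [2] (see also [1]). Our induction is a multiplicative counterpart of the martingale argument of [2]. The maximization in Lemma 3 is the all-or-nothing subset problem of Goldberg and Rudolf [4], although we never need to solve it. The proofs below use no result from these papers.

## 2. An upper bound for adaptive policies

For each item $i$, define

$$D_i=\begin{cases}S_i/2&\text{if }S_i\le 1,\\ 1&\text{if }S_i>1,\end{cases}\qquad d_i=E(D_i)=\frac{\mu_i+1-p_i}{2},\qquad q_i=1-d_i .$$

Since $p_i>0$, we have $0<q_i\le 1$. For a set $A$, let $d(A)=\sum_{i\in A}d_i$ and $q(A)=\prod_{i\in A}q_i$. Finally, let

$$M=\max_A\ v(A)\,q(A),$$

where $A$ ranges over all sets of items.

**Lemma 3.** $ADAPT\le 2M$.

**Proof.** Fix a policy. Suppose that it has so far inserted a set $A$ of total size $s\le 1$, and let $U$ be its expected final earnings given the history. We show, by induction on the number of items outside $A$, that

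$$U\le (2-s)\,\frac{M}{q(A)} .$$

The lemma is the case $A=\emptyset$, $s=0$.

If the policy stops, as it must when no item is left, then $U=v(A)\le M/q(A)$, and the claim follows from $2-s\ge 1$.

Suppose that it inserts item $i$. If the item fits, then $S_i=2D_i\ge(2-s)D_i$, so $2-s-S_i\le(2-s)(1-D_i)$. If it does not fit, the policy earns nothing. Since $S_i$ is independent of the history, the induction hypothesis gives

$$U\le \frac{M}{q(A)\,q_i}\,E\big((2-s-S_i)\mathbf 1_{\{s+S_i\le1\}}\big)\le \frac{M}{q(A)\,q_i}\,(2-s)\,E(1-D_i)=(2-s)\,\frac{M}{q(A)} .$$

A randomized decision is an average of these cases. ∎

## 3. The non-adaptive policy

Call item $i$ *light* if $d_i\le 1/3$.

**Algorithm.** Sort the light items in non-decreasing order of $d_i/v_i$. Among the following candidates, output one with the highest score:

- each single item $i$, light or not, with score $v_iq_i$;
- each prefix $B$ of the sorted list, with score $v(B)\,(1-2d(B))$.

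Let $N>0$ be the highest score.

**Lemma 4.** *The set output by the algorithm has expected value at least $N$.*

**Proof.** We check that each candidate earns at least its score in expectation. Since $1-D_i\le\mathbf 1_{\{S_i\le 1\}}$, we have $E(val(\{i\}))=v_ip_i\ge v_iq_i$. If a set $B$ overflows, then $\sum_{i\in B}D_i\ge 1/2$. By Markov's inequality this has probability at most $2d(B)$, so $E(val(B))\ge v(B)(1-2d(B))$. ∎

**Lemma 5.** $M\le 9N/e$.

**Proof.** Scale the values so that $N=1$. As $3<9/e$, we may assume that $M>3$. Let $A$ be a set attaining $M$, so that $v(A)\ge M>3$. For each $i\in A$,

$$M=v_i\,q(A)+q_i\,v(A\setminus\{i\})\,q(A\setminus\{i\})\le v_iq_i+q_iM\le 1+(1-d_i)M .$$

Hence $d_i\le 1/M<1/3$, and all items of $A$ are light.

The light items therefore have total value above 3, while each of them has $v_i\le 1/q_i\le 3/2$. So some prefix $B$ has value $x=v(B)\in[3/2,\,3]$. Its score $x(1-2d(B))$ is at most 1, which gives

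$$d(B)\ \ge\ \frac{x-1}{2x}\ =\ \frac x9+\frac{(2x-3)(3-x)}{18x}\ \ge\ \frac{v(B)}{9}. \tag{1}$$

Let $r$ be the largest ratio $d_i/v_i$ in $B$. Then $r\ge 1/9$ by (1). The items of $B\setminus A$ have ratio at most $r$. The items of $A\setminus B$ are light and lie outside the prefix, so they have ratio at least $r$. Since $v(A)>v(B)$,

$$d(A)-d(B)\ \ge\ r\,\big(v(A)-v(B)\big)\ \ge\ \frac{v(A)-v(B)}{9}. \tag{2}$$

Adding (1) and (2) yields $d(A)\ge v(A)/9$. Using $q_i\le e^{-d_i}$ and $te^{-t}\le 1/e$, we conclude that

$$M=v(A)\,q(A)\le 9\,d(A)\,e^{-d(A)}\le 9/e. \qquad ∎$$

**Proof of Theorem 2.** Lemmas 3 and 5 give $ADAPT\le 2M\le 18N/e$, and by Lemma 4 the output of the algorithm has expected value at least $N$. The algorithm computes each $d_i$ from $p_i$ and $\mu_i$, sorts once, and obtains its at most $2n$ scores using running sums. This takes $O(n\log n)$ operations. ∎
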